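# THE PRICE OF MONOTONE INFEASIBILITY IN A BALANCED PHASE I – PHASE II POTENTIAL REDUCTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Freund's β-balanced algorithm solves a linear program in $n$ variables from an infeasible start. It never lets the infeasibility increase, and it gains a constant factor in both phases every $O(n)$ iterations on average. We show that this rate is sharp, and that the monotonicity requirement is responsible.

(i) For every large $n$ and every β there is one linear program, with one starting point, on which the algorithm needs $\Omega(n)$ iterations per constant factor for as long as it runs. This holds for Freund's fixed step-length and for line-searches confined to a fixed fraction of the Dikin ellipsoid, with his basic update of the lower bound.

(ii) If the monotonicity constraint is deleted, the fixed-step algorithm with Freund's parameters needs asymptotically only $\Theta(\sqrt n\ln n)$ iterations per constant factor on the same instance.

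(iii) This non-monotone algorithm needs asymptotically $O(n/\ln n)$ iterations per constant factor on every instance with a nonempty bounded optimal set and an initial bound strictly below the optimal value.

**Key words:** Linear program, potential function, interior-point algorithm, monotonicity, worst-case complexity.

## 1. Introduction

Our subject is the speed of the algorithm of Freund [9] for the problem

$$\text{LP:}\qquad z^*=\min\{c^Tx:\ Ax=b,\ \xi^Tx=0,\ x\ge 0\},$$

started from a point that violates only the constraint $\xi^Tx=0$. This form of the combined Phase I – Phase II problem is due to Anstreicher [2]. Freund's algorithm carries a lower bound $B\le z^*$ and keeps $c^Tx-B<\beta\,\xi^Tx$, where the user chooses $\beta>0$. It also forces $\xi^Tx$ to be nonincreasing. It gains a constant factor in $O(n)$ iterations on average, while Ye's feasible-start algorithm [15], from which it descends, needs $O(\sqrt n)$. It is natural to ask whether a better analysis would close this gap. We show that none can.

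*The Role of Monotonicity.* The monotonicity constraint comes from Anstreicher [3], who added it to Ye's algorithm and observed that it strengthens the lower bound updates. In [5], a related constraint even improves the complexity of the projective algorithm.

In Freund's algorithm, however, every increase in $B$ is added to the slack of the balancing constraint. A stronger update therefore throws the iterate further off center. We construct an instance in which the following cycle repeats forever:

(a) A large update sends the iterate to the boundary of a polygon with $\Omega(n)$ sides.

(b) The second-order terms of the steps hold the iterate against that boundary, and it creeps along it for $\Omega(n)$ iterations.

(c) This route makes the infeasibility slightly smaller than it is at the minimizer of the potential function. Monotonicity forbids a correction, and its multiplier makes the next update large again.

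Without the constraint the updates stay small, and we prove that the asymptotic rate is then better.

*Earlier Lower Bounds.* For Karmarkar's algorithm with exact line-search, Anstreicher [4] showed that the iteration count can grow like $\ln n$. Powell [13] obtained order $n$ iterations at fixed accuracy. Powell's is the closest earlier construction, and the idea of making the iterates walk along a many-sided polygon is his; see also Megiddo and Shub [12] on behavior near the boundary. The new points here are that short steps become attached to the polygon after starting near a center, and that the walk recurs indefinitely on one instance.

Bertsimas and Luo [7] proved $\Omega(\sqrt nL)$ bounds for several potential reduction algorithms. For path-following methods there are the lower bounds of Deza, Nematollahi and Terlaky [8], from whom we borrow the use of repeated constraints, and of Allamigeon et al. [1]. We know of no published lower bound for Freund's algorithm, and of no published example in which monotonicity costs an interior-point method a polynomial factor.

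Section 2 states the algorithm and its non-monotone variant. Section 3 gives the lower bound and the instance, and Section 4 proves that the cycle repeats. Section 5 analyzes the variant and notes the limits of the results.

## 2. Notation, Problem Formulation, and the Two Algorithms

### Notation and Formulation

We write $e$ for a vector of ones, $Y$ for the diagonal matrix of a vector $y$, and $\|\cdot\|$ for the Euclidean norm. A superscript $+$ refers to the next iterate. An *instance* is an array $(A,\xi,b,c,x^0,B^0,\beta)$ with $n\ge3$ that satisfies the assumptions of the convergence theorem of [9]:

A(i) The optimal set of LP is nonempty and bounded.

A(ii) $Ax^0=b$, $x^0>0$, $\xi^Tx^0>0$, and $B^0\le z^*$.

A(iii) $\beta>0$ and $(c-\beta\xi)^Tx^0<B^0$.

For an iterate $(x,B)$ put

$$r=\xi^Tx,\qquad t=B+(\beta\xi-c)^Tx,\qquad g=z^*-B,\qquad y=(x,t)>0 .$$

The potential function, for a parameter $q\ge n+1+\sqrt{n+1}$, is

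$$F=q\ln r-\sum_{j=1}^n\ln x_j-\ln t .$$

Let $m$ be the number of variables that are positive in some optimal solution, and let $M=q-n+m$.

If $(\pi,\theta,s)$ is dual feasible, i.e., $A^T\pi+\theta\xi+s=c$ and $s\ge0$, then

$$(\beta-\theta)r=s^Tx+t+b^T\pi-B. \tag{2.1}$$

Applied at $x^0$, this shows that $\beta>\theta^*$ for every dual optimal solution. Hence $r>0$ whenever $Ax=b$, $y>0$ and $B\le z^*$.

### The Algorithms

A *direction* is a vector $f=(f_x,f_t)$ with $Af_x=0$ and $f_t=(\beta\xi-c)^Tf_x$. Algorithm 1 of [9] computes the direction $d$ that maximizes $\nabla F^Td-\frac12\|Y^{-1}d\|^2$ subject to the *monotonicity constraint* $\xi^Td_x\ge0$. Put

$$p=(p_x,p_t)=Y^{-1}d,\qquad \gamma=\|p\|,\qquad \omega=\xi^Td_x/r,\qquad \mu=(1+p_t)\,r/t .$$

By the optimality conditions there is $Q\ge q$, with $Q=q$ unless $\omega=0$, such that

$$(e+p)^TY^{-1}f=Q\,\xi^Tf_x/r\quad\text{for every direction } f. \tag{2.2}$$

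Taking $f=d$ gives

$$\gamma^2=q\omega-e^Tp. \tag{2.3}$$

Each iteration is of one of two kinds.

**Primal step** (if $\gamma\ge4/5$). Set $y^+=y-\lambda d$, where $\lambda=\alpha/\gamma$ and $\alpha\in(0,1)$ is the step-length.

**Update** (if $\gamma<4/5$). By (2.2), the values $\hat s_j=r(1+p_j)/(\mu x_j)$ and $\hat\theta=\beta-Q/\mu$ extend to a dual feasible solution. Its objective value is $B^+$, and $x$ is unchanged. For any optimal $x^*$,

$$t^+=\frac r\mu\,(Q-n-e^Tp_x),\qquad g^+=\hat s^Tx^*. \tag{2.4}$$

*Algorithm 2* is Algorithm 1 with the monotonicity constraint deleted, so that $Q=q$ always. It still maintains the balancing constraint $t>0$.

The *standard parameters* are $q=n+1+\sqrt{n+1}$ and $\alpha=2/5$. With these, a primal step lowers $F$ by at least $\alpha\gamma-\alpha^2/(2(1-\alpha))$, and an update multiplies $t$ by at least $1+\sqrt{n+1}/9$ [9, Theorems 4.1 and 4.2]. The proofs do not use the sign of $\omega$. So in both algorithms $F$ falls by at least $1/6$ per iteration.

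We measure the asymptotic number of iterations per constant factor by

$$\underline I=\liminf_{k\to\infty}\frac{k}{\ln(1/r^k)},\qquad \overline I=\limsup_{k\to\infty}\frac{k}{\ln(1/r^k)} ,$$

where $r^k=\xi^Tx^k$. Theorem 3.1 of [9] states that Algorithm 1 satisfies $r^k\le r^0C_1\exp(-k/6q)$, with $C_1$ depending on the instance. Hence $\overline I\le 6q$.

## 3. The Worst-Case Instance and Its Convergence Properties

Fix $\alpha_0\in(0,2/5]$. Call a run *admissible* if every primal step has $\alpha\in[\alpha_0,1-\alpha_0]$ and does not increase $F$. The choice $\alpha=2/5$ is admissible. So is exact minimization of $F$ over $0\le\alpha\le1-\alpha_0$, because the derivative of $F$ in $\alpha$ is at most $-\gamma+\alpha/(1-\alpha)$, which is negative for $\alpha<4/9$.

**Theorem 3.1 (Slow Convergence).** There are constants $C$ and $n_0$, depending only on $\alpha_0$, with the following property. Let $n\ge n_0$, $\beta>0$, and $n+1+\sqrt{n+1}\le q\le2n$. Then there is an instance with $n$ variables, $m\ge n/C$, $B^0<z^*$ and $\xi^Tx^0=1$, on which every admissible run of Algorithm 1 satisfies

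$$\min\Big\{\xi^Tx^k,\ \frac{c^Tx^k-z^*}{\beta},\ \frac{z^*-B^k}{\beta}\Big\}\ \ge\ \frac1C\exp(-Ck/n)\qquad\text{for all }k\ge0 .$$

The proof is completed in Section 4.

### Constants

Put $\iota=10^{-5}$ and $\kappa=10^{-15}$. We choose $\epsilon$, $1/\Lambda$, $\sigma$ and $1/n$ in this order, each sufficiently small in terms of $\alpha_0$ and its predecessors.

In Sections 3 and 4, the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\alpha_0$ and $\epsilon$. From Lemma 4.2 on they may also depend on $\Lambda$. They never depend on $\sigma$ or $n$. The symbol $o(1)$ refers to $n\to\infty$ with the other constants fixed. All estimates are uniform over iterations.

### The Instance

Let $m=\lceil\kappa n\rceil$ and $h=\lceil\epsilon n\rceil$, so that $m\le M\le2n$. Choose $\eta$ with

$$K:=M\eta/h\in[4.4434,\ 4.4435].$$

Then $2\epsilon\le\eta\le\iota/2$. Define

$$\psi(u)=-\ln(1-u^2),\qquad P(u)=\tfrac1{10}(u-0.1)(u-1.1),\qquad \rho(u)=\sigma\sqrt n+\sigma^3n\max\{u-\tfrac13,0\}^2 .$$

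Let $\mathcal A\subset[-1,1]$ consist of points $a_i$ with $\big|\int_{-1}^{a_i}\rho-i\big|\le1/n$, one for each integer $1\le i\le\int_{-1}^1\rho$. Both $|\mathcal A|$ and $\max_{[-1,1]}\rho$ are at most $\sigma^3n$. The Appendix lists the facts about $P$ and $\mathcal A$ that we use.

Define $n-m$ affine functions $\ell_j(u,v)$ as follows:

- *Box functions:* $h$ copies of each of $1+u$, $1-u$, $1+v$, $1-v$.
- *Floor functions:* for each $a\in\mathcal A$,
$$\ell_a=v-P(a)-P'(a)(u-a)=v-P(u)+\tfrac1{10}(u-a)^2 .$$
- *Constant functions:* the remaining $\ell_j$, at least $n/2$ in number, equal $1$.

Let $Ax=b$ describe the three-dimensional affine space

$$x_j=r\,\ell_j(u,v)\quad(j\le n-m),\qquad x_j=1\quad(j>n-m),$$

whose linear coordinates are $(r,ru,rv)$. On this space let $\xi^Tx=r$ and $c^Tx=\frac\beta2\,r(1-\eta u)$. The box functions show that the only feasible point of LP is $x^*=(0,\dots,0,1,\dots,1)$. Thus $z^*=0$, and $m$ has the meaning given in Section 2.

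The starting point is $r=1$, $u=\frac12$, $v=0$, with $B^0=-\beta m/(4M)$. Assumptions A(i)–A(iii) hold.

Scaling $\beta,c,B,t$ by a common factor does not change the iterates $x^k$, so we take $\beta=2$. Then

$$\tau:=t/r=1+\eta u-g/r,\qquad F=M\ln r+\phi-\ln t,\qquad \phi:=-\sum_j\ln\ell_j . \tag{3.1}$$

In Sections 3 and 4, sums over $j$ run over $j\le n-m$. Since $0<\ell_a<2$ and $\tau>0$, every iterate satisfies

$$\phi\ge h\psi(u)+h\psi(v)-|\mathcal A|,\qquad v\ge P(u)-o(1),\qquad r\ge g/(1+\eta). \tag{3.2}$$

### The Iteration in These Coordinates

Write the $(r,ru,rv)$-coordinates of $d$ as $r(\omega,\ \omega u+\zeta_1,\ \omega v+\zeta_2)$, and put $w_j=\nabla\ell_j^T\zeta/\ell_j$. Then

$$p_j=\omega+w_j,\qquad \tau p_t=\omega(1+\eta u)+\eta\zeta_1,\qquad \mu\tau=1+p_t . \tag{3.3}$$

With $\lambda'=\lambda/(1-\lambda\omega)$, a primal step gives $r^+=(1-\lambda\omega)r$, $(u,v)^+=(u,v)-\lambda'\zeta$, and

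$$\frac{\ell_j^+}{\ell_j}=1-\lambda'w_j=\frac{1-\lambda p_j}{1-\lambda\omega},\qquad \frac{\tau^+}{\tau}=\frac{1-\lambda p_t}{1-\lambda\omega}. \tag{3.4}$$

Apply (2.2) first to the directions that fix $r$, and then to the direction that fixes $(u,v)$. This gives

$$\sum_j(1+p_j)\frac{\nabla\ell_j^Tz}{\ell_j}+\mu\eta z_1=0\qquad\text{for all } z\in\mathbb R^2, \tag{3.5}$$

$$\mu(1+\eta u)+(n-m)\omega+\sum_jw_j=M+Q-q. \tag{3.6}$$

**Lemma 3.1.** At every iterate:

(i) $\gamma\le4\sqrt n$, $\ 0\le\omega\le\gamma\sqrt{2/n}$, and $\sqrt h\,\|\zeta\|\le\|w\|\le3\gamma$.

(ii) $\mu(1+\eta u)+n\omega\ge(1-\iota)M$.

(iii) If $\gamma\le1$ or $\tau p_t\le\sqrt\epsilon$, then $\mu\ge(1-3\iota)M$.

(iv) $\mu>0$ and $\omega\le2M/n$.

**Proof:** (i) The constant functions have $p_j=\omega$, which bounds $\omega$. Then (2.3) bounds $\gamma$, and $\|w\|\le\gamma+\sqrt n\,\omega$. The box functions give $h\|\zeta\|^2\le\|w\|^2$.

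(ii) At most $5h$ of the $w_j$ are nonzero, so $|\sum w_j|\le12\sqrt{5hn}\le\iota M$ for small $\epsilon$. Now use (3.6).

(iii) If $\gamma\le1$, then $n\omega\le\sqrt{2n}$. If $\tau p_t\le\sqrt\epsilon$, then (3.3) and (i) give $\omega(1+\eta u)\le\sqrt\epsilon+60\sqrt{hn}/M$. In both cases $n\omega\le\iota M$, and (ii) applies.

(iv) If $\mu\le0$, then $p_t<0$, contradicting (iii). If $\omega>0$, then $Q=q$, and (3.6) gives $(n-m)\omega\le(1+\iota)M$. □

By (i), every primal step has $\lambda\omega=o(1)$ and moves $(u,v)$ by $o(1)$. The ratios in (3.4) lie in $[\alpha_0,2]$.

## 4. The Cycle of Algorithm 1

Call an iterate *primed* if

$$u\ge\tfrac12,\qquad |v|\le10^{-3},\qquad \phi\le10h,\qquad \exp(-11)\le\frac{Mg}{mr}\le1-2\iota .$$

The starting point is primed. We first show that a primed iterate is carried to the left and onto the floor. Closeness to the floor is measured by

$$S=\sum_{a\in\mathcal A}1/\ell_a .$$

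**Lemma 4.1 (Reaching the Floor).** From a primed iterate, an admissible run reaches an iterate with $\tau\le\Lambda/n$ by primal steps alone. At the first such iterate,

$$\tau\ge\alpha_0\Lambda/n,\qquad S\ge h/250,\qquad \phi\le0.05h,\qquad |u|\le1/4 .$$

**Proof:** Initially $\tau\ge2\iota$. While $\tau>\Lambda/n$ we have $\gamma>1$, since otherwise Lemma 3.1(iii) gives $\tau\le2/\mu\le4/M\le\Lambda/n$. So the steps are primal, $\lambda<1$, and $\tau$ stays at least $\alpha_0\Lambda/n$. Let $r_0$ be the initial value of $r$. Throughout this stage, $g/2\le r\le r_0=O(g)$.

*Step 1: the length of the stage.* Take sums over any initial segment of its steps. The bounds on $r$ give $\sum\lambda\omega=O(1)$. Also

$$1/t^+\ge(1+\lambda p_t)/t=1/t-\lambda/t+\lambda\mu/r .$$

Summing gives $\sum\lambda\mu=O(n/\Lambda)(1+\sum\lambda)$. By Lemma 3.1(ii),

$$\tfrac12\kappa n\sum\lambda\le2\sum\lambda\mu+n\sum\lambda\omega .$$

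For large $\Lambda$ it follows that

$$\sum\lambda=O(1),\qquad \sum\lambda\mu=O(n/\Lambda). \tag{4.1}$$

Since $\lambda\ge\alpha_0/(4\sqrt n)$, the stage ends after $O(\sqrt n)$ steps.

The final value of $r$ is $r_1=g/(1+\eta u-\tau)\le(1+\iota)g$, so $r_1/r_0\le(1-\iota)m/M$. By Lemma 3.1(iv), $\ln(r_0/r_1)\le2\sum\lambda\omega\le(4M/n)\sum\lambda$. Using $\exp(-s)\le1/s$ for $s>0$, we get

$$\prod(1-\lambda)(1-\lambda\omega)\le\Big(\frac{r_1}{r_0}\Big)^{1+n/(4M)}\le\frac mM\cdot\frac{4M}{\iota n}\le5\cdot10^{-10}. \tag{4.2}$$

*Step 2: $\phi$ hardly increases.* Taking $z=\zeta$ in (3.5) gives

$$(1+\omega)\sum w_j=-\|w\|^2-\mu\eta\zeta_1\le O(\mu).$$

Since $\|\lambda'w\|\le6$ and $1-\lambda'w_j\ge\alpha_0$,

$$\phi^+-\phi\le\lambda'\sum w_j+O(1)\le O(\lambda\mu+1).$$

By (4.1), $\phi$ increases by at most $O(n/\Lambda+\sqrt n)\le\iota h$ between any two iterates of the stage. In particular $\psi(u)+\psi(v)\le11$, so the box functions are bounded away from zero.

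*Step 3: $S$ becomes large.* For $z\in\{(0,1),(1,1)\}$ define

$$\Gamma(z)=\frac1h\Big(\sum_j\frac{\nabla\ell_j^Tz}{\ell_j}+\frac{\eta z_1}{\tau}\Big)=\frac1h\sum_a\frac{1-P'(a)z_1}{\ell_a}-\psi'(u)z_1-\psi'(v)+\frac{\eta z_1}{h\tau}.$$

By (3.4), $1/\ell_j^+=(1-\lambda\omega)(1+\lambda p_j)/\ell_j+(\lambda p_j)^2/\ell_j^+$, and likewise for $\tau$. Together with (3.5), this yields

$$\Gamma^+(z)=(1-\lambda)(1-\lambda\omega)\Gamma(z)+\frac1h\Big(\sum_j(\lambda p_j)^2\frac{\nabla\ell_j^Tz}{\ell_j^+}+(\lambda p_t)^2\frac{\eta z_1}{\tau^+}\Big). \tag{4.3}$$

(This is a discrete form of the Legendre coordinates of Bayer and Lagarias [6].)

The box functions contribute $O(1/h)$ to the last term at each step, hence $o(1)$ in total. All other contributions to it are nonnegative. Initially $\Gamma(z)\ge-2\exp(11)-1$. So by (4.2), $\Gamma(z)\ge-10^{-3}$ at the end of the stage. There we also have $\eta/(h\tau)=O(1/\Lambda)\le10^{-3}$, and therefore

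$$2S/h\ge\psi'(u)z_1+\psi'(v)-0.002 .$$

Now use (3.2) and Proposition A.1(i). If $u\le0.05$, then $\psi'(v)\ge0.01$, and we take $z_1=0$. If $u>0.05$, then $\psi'(u)\ge0.1$ and $\psi'(v)\ge-0.051$, and we take $z_1=1$. In both cases $S\ge h/250$.

*Step 4: the final position.* We claim that an iterate of the stage has $|v|\le0.002$ and all $\ell_a\ge0.005$, provided that all earlier ones have $u\ge0.2$. This holds initially, where also $|\Gamma(0,1)|\le0.0021$.

Inductively, the previous iterate has $v-P(u)\ge0.007$, so the current one has all $\ell_a\ge0.005$. The floor functions have then also contributed only $O(1/h)$ per step to (4.3). Hence $|\Gamma(0,1)|\le0.0021+o(1)$, and

$$|\psi'(v)|\le|\Gamma(0,1)|+200|\mathcal A|/h\le0.004 .$$

This proves the claim.

Such iterates have $S\le200|\mathcal A|<h/250$, so $u$ must fall below $0.2$ during the stage. When it first does,

$$\phi\le h\psi(0.2)+h\psi(0.002)+|\mathcal A|\ln200\le0.042h .$$

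By Step 2, $\phi\le0.05h$ at the end. Since $\psi(1/4)>0.06$, (3.2) gives $|u|\le1/4$. □

The next lemma shows that the iterate cannot leave the floor. The centering effect of a step is proportional to $\lambda$, which is small. The convexity of $1/\ell_a$ acts in the opposite direction and is stronger.

**Lemma 4.2 (Staying on the Floor).** Suppose that $\tau\le2\Lambda/n$, $-\frac13\le u\le0.8$, and $S\ge\rho(u)^2$. Then an admissible primal step satisfies

$$|u^+-u|=O(1/\rho(u))\qquad\text{and}\qquad S^+\ge\rho(u^+)^2 .$$

**Proof:** Write $\rho=\rho(u)$, $H=v-P(u)$, and $\chi=1+\sqrt n/\rho$. Note that $\chi\le2/\sigma$ and $\chi\rho/n\le2\sigma^3$. Call $a\in\mathcal A$ *near* if $|a-u|\le300/\rho$, and *far* otherwise. We use Proposition A.2 throughout.

*Step 1: the size of the step.* Positivity of $\ell_a$ at the closest $a$ gives $H\ge-1/(10\rho^2)$. So far points have $\ell_a\ge(u-a)^2/20$, and they contribute at most $0.4\rho^2$ to $S$. There are $O(1)$ near points, so one of them has $\ell_a=O(\rho^{-2})$. Hence $|H|=O(\rho^{-2})$, and $\ell_a=O(\rho^{-2})$ for every near $a$.

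Let $\bar w$ be the norm of $(w_a)_{a\text{ near}}$. For all $a,a'\in\mathcal A$,

$$\ell_aw_a=\zeta_2-P'(a)\zeta_1,\qquad \ell_aw_a-\ell_{a'}w_{a'}=(a'-a)\zeta_1/5 .$$

Two consecutive near points give $\|\zeta\|=O(\bar w/\rho)$. Taking $a$ far and $a'$ near then gives $|w_a|=O(\bar w/(\rho|u-a|))$, so the far part of $w$ has norm $O(\bar w)$. The box part has norm $O(\sqrt n\|\zeta\|)$. Thus

$$\|w\|+\sqrt n\,\|\zeta\|=O(\chi\bar w). \tag{4.4}$$

Since $\lambda'\bar w\le6$, we get $|u^+-u|=O(1/\rho)$, and so $\rho(u^+)=(1+o(1))\rho$.

If $S\ge3\rho^2$, then $S^+\ge S/2\ge\rho(u^+)^2$ and we are done. Assume from now on that $S<3\rho^2$. Then every $\ell_a$ exceeds $1/(3\rho^2)$.

*Step 2: $\lambda$ is small.* Let $z=(1,P'(u))$, and consider the numbers $\nabla\ell_j^Tz/\ell_j$. For a floor function this number is $(u-a)/(5\ell_a)$. It is $O(\rho)$ when $a$ is near. When $a$ is far it equals

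$$\frac2{u-a}-\frac{2H}{(u-a)\ell_a}=\frac2{u-a}+O\Big(\frac1{\rho(u-a)^2}\Big).$$

So the floor terms have sum $O(\sigma^3n)$ and norm $O(\rho)$. The box terms have sum $-h(\psi'(u)+\psi'(v)P'(u))$ and norm $O(\sqrt n)$. By Proposition A.1(ii), the total sum is at least $-4.4432h$. The total norm is $O(\chi\rho)$.

Since $\tau p_t=o(1)$, Lemma 3.1(iii) gives $\mu\eta\ge(1-3\iota)Kh$. This implies $4.4432h\le(1-\iota)\mu\eta$. Now (3.5) and the Cauchy–Schwarz inequality give $\iota\mu\eta\le O(\chi\rho\gamma)$. Therefore

$$\kappa n/2\le\mu=O(\chi\rho\gamma),\qquad \lambda\le1/\gamma=O(\chi\rho/n). \tag{4.5}$$

*Step 3: the near functions take a fixed share of the step.* By (4.5),

$$|p_t|\le1+\mu\tau=O(\gamma\chi\rho/n)\le\gamma/2 .$$

By (3.3), $\sqrt n\,\omega\le o(\gamma)+\sqrt n\|\zeta\|$. Substituting these bounds and (4.4) into $\gamma\le|p_t|+\sqrt n\,\omega+\|w\|$ gives $\gamma=O(\chi\bar w)$. Hence $\lambda\bar w=\Omega(1/\chi)$.

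*Step 4: $S$ increases.* By (3.4),

$$S^+-S=\lambda'\sum_a\frac{w_a}{\ell_a}+\sum_a\frac{(\lambda'w_a)^2}{\ell_a^+}.$$

By Step 3, the near points alone make the last sum $\Omega(\rho^2/\chi^2)$. Taking $z=(0,1)$ in (3.5) gives

$$\sum_aw_a/\ell_a=-(1+\omega)S+O(n)=O(\chi^2\rho^2).$$

With (4.5), we obtain

$$S^+-S\ge\frac{\rho^2}{\chi^2}\Big(\Omega(1)-O(\chi^5\rho/n)\Big).$$

If $\rho\ge\sqrt n$, then $\chi^5\rho/n\le32\sigma^3$. Otherwise $\chi^5\rho/n=o(1)$. In both cases $S^+\ge(1+\Omega(\sigma^2))\rho^2\ge\rho(u^+)^2$. □

**Lemma 4.3 (Where Updates Occur).** If $\gamma<4/5$ and $\phi\le10h$, then

$$u\ge\tfrac12,\qquad |v|\le10^{-3},\qquad S\le200|\mathcal A|,\qquad |\mu\eta/h-\psi'(u)|\le\iota .$$

**Proof:** The box functions are bounded away from zero by (3.2). Each has $h$ copies, so it has $|p_j|\le1/\sqrt h$. Let $S'=\sum_a(1+p_a)/\ell_a$, which lies in $(0,2S]$. By (3.5),

$$S'/h=\psi'(v)+o(1),\qquad |\mu\eta/h-\psi'(u)|\le0.32\,S'/h+o(1). \tag{4.6}$$

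Thus $v\ge-o(1)$. If $v\ge1/4$, then all $\ell_a\ge0.019$, so $S'=O(|\mathcal A|)$, contradicting (4.6). Hence $v<1/4$ and $S'\le0.54h$.

Lemma 3.1(iii) and (4.6) now give $\psi'(u)>4$, so $u\ge1/2$. Then $P(u)\le-0.009$, all $\ell_a\ge0.005$, and $S\le200|\mathcal A|$. The other two claims follow from (4.6). □

**Lemma 4.4 (Recurrence).** In an admissible run, the first update after a primed iterate is preceded by $\Omega(\sigma^3n)$ primal steps. It produces a primed iterate, and $g^+=\Omega(g)$.

**Proof:** Let $r_1,t_1$ belong to the iterate given by Lemma 4.1. Consider the iterates from there until the update. By monotonicity and (3.1),

$$g/(1+\eta)\le r\le r_1\le g/(1-\eta-\Lambda/n),$$

so $\ln(r_1/r)\le2.1\eta$.

The slack $t$ increases only when $p_t<0$. In that case Lemma 3.1(iii) gives $\tau\le2/M$, so $t^+\le4r_1/M$. Hence $t\le\Lambda r_1/n\le t_1/\alpha_0$ throughout, and $\tau\le2\Lambda/n$. Since $F$ does not increase, (3.1) gives

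$$\phi\le0.05h+2.1Kh+\ln(1/\alpha_0)\le10h .$$

Next, $\eta u=g/r+\tau-1$, and monotonicity makes $g/r$ nondecreasing. Therefore

$$u\text{ never falls more than }2\Lambda/(\eta n)=o(1)\text{ below an earlier value.} \tag{4.7}$$

In particular $u\ge-1/3$.

At the first of these iterates, $S\ge h/250\ge\sigma^2n=\rho(u)^2$. By Lemma 4.2, the inequality $S\ge\rho(u)^2$ persists until $u$ exceeds $0.8$. By Lemma 4.3, no update occurs in the meantime, because $200|\mathcal A|<\sigma^2n$. On $[0.5,0.8]$ we have $\rho\ge\sigma^3n/36$, so crossing this interval takes $\Omega(\sigma^3n)$ steps.

At the update, (4.7) gives $u\ge0.8-o(1)$. Since $\psi'(0.8)=40/9$ and $\psi(u)\le11$, Lemma 4.3 gives

$$4.4444\le\mu\eta/h\le2\exp(11)+\iota .$$

The last $m$ variables have $x_j=1$ and $p_j=0$, so (2.4) gives $g^+=mr/\mu$. Thus

$$\frac{Mg^+}{mr}=\frac{K}{\mu\eta/h}\in[\exp(-11),\ 1-2\iota].$$

Together with Lemma 4.3, this shows that the new iterate is primed. Since $r\ge g/2$, it also shows that $g^+=\Omega(g)$. □

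**Proof of Theorem 3.1:** By Lemma 4.4, the first $k$ iterations contain $O(k/(\sigma^3n))$ updates. Each divides $g$ by at most a constant, and initially $g\ge\kappa/4$. This proves the bound on $z^*-B^k$. The other two bounds follow from $r\ge g/2$ and $c^Tx-z^*\ge\beta r/4$. □

## 5. The Effect of Deleting the Monotonicity Constraint

**Theorem 5.1 (Convergence of Algorithm 2).** There are absolute constants $C\ge1$ and $n_0$ with the following property. On every instance with $n\ge n_0$ and $B^0<z^*$, Algorithm 2 with the standard parameters satisfies:

(i) $\overline I\le6(m+\sqrt{n+1})$.

(ii) If $m\ge n/\ln n$, then $\ \dfrac{m\ln n}{C\sqrt n}\le\underline I\le\overline I\le\exp(Cn/m)\,\sqrt n\,\ln n$.

(iii) $\overline I=O(n/\ln n)$, with an absolute constant.

Combining Theorems 3.1 and 5.1 with Freund's bound $\overline I\le6q$ gives:

**Corollary 5.1 (The Price of Monotonicity).** Use the standard parameters on the instance of Theorem 3.1. Then $\underline I$ and $\overline I$ are $\Theta(n)$ for Algorithm 1 and $\Theta(\sqrt n\ln n)$ for Algorithm 2.

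Let $J$ be the set of the $m$ variables that are positive in some optimal solution. Define

$$T=\frac{Mt}{t+g},\qquad \Psi=q\ln r-\sum_{j=1}^n\ln x_j-M\ln(t+g).$$

The sum $t+g$ depends only on $x$, so updates do not change $\Psi$. This function plays the role of the local potential function used for affine scaling by Tsuchiya and Muramatsu [14].

**Lemma 5.1.** Statement (i) holds. If $m\ge1$, then there are infinitely many updates, and $\Psi$ is bounded on them. After the first update, $r=\Theta(g)$ and $x_j=\Theta(1)$ for $j\in J$. The constants in this lemma depend on the instance.

**Proof:** Apply (2.1) to a strictly complementary dual optimal solution [10]. It shows that $t$, $g$, and the $x_j$ with $j\notin J$ are $O(r)$. By Hoffman's error bound for linear systems [11], there is an optimal $\tilde x$ with $\|x-\tilde x\|=O(r)$. Hence $\|x\|=O(1+r)$, and

$$F\ge(M-1)\ln r-\sum_{j\in J}\ln x_j-O(1)\ge(M-1)\ln r-m\ln(1+r)-O(1). \tag{5.1}$$

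Now $M-1=m+\sqrt{n+1}$, and $F$ falls by $1/6$ per iteration. So $r\to0$ and (i) holds.

At an update, apply (2.1) to the new dual solution and the starting point:

$$qr^0/\mu=\hat s^Tx^0+t^0+B^+-B^0 .$$

This gives $\mu=O(1)$. Also $\mu\ge r/(5t)=\Omega(1)$. It follows that $t=\Theta(r)$, $\hat s=O(1)$, and every $x_j=\Omega(r)$.

Choose an optimal $x^*$ that is positive on $J$. Then

$$g^+=\frac r\mu\sum_{j\in J}(1+p_j)\frac{x_j^*}{x_j}.$$

Since $g^+=O(r)$ and $x$ is bounded, we get $x_j=\Theta(1)$ on $J$ and $g^+=\Theta(r)$. So $\Psi=O(1)$ at updates, and $g$ is always positive. As $g=O(r)\to0$, there are infinitely many updates.

Just after an update, $F\le(M-1)\ln g+O(1)$. Until the next one, (5.1) gives

$$(M-1)\ln(r/g)-\sum_{j\in J}\ln x_j\le O(1).$$

Each term on the left is bounded below, so each is bounded. □

From now on assume $m\ge n/\ln n$, put $R=n/m$, and let constants be absolute unless stated otherwise.

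Apply (2.2) to the direction $(x-\tilde x,\ t+g)$. By Lemma 5.1, its components in $J$, divided by $x_j$, tend to zero. Hence every sufficiently late iterate with $\gamma\le4\sqrt n$ satisfies

$$1+p_t=T(1+E/M),\qquad |E|\le\sqrt n\,\|p_x\|+1. \tag{5.2}$$

For every direction $f$,

$$p^TY^{-1}f=\nabla F^Tf=\nabla\Psi^Tf+(T-1)f_t/t. \tag{5.3}$$

Let $D$ be the maximum of $\nabla\Psi^Tf$ over directions with $\|Y^{-1}f\|\le1$.

**Lemma 5.2 (Small Updates).** Every sufficiently late update has

$$T\le2,\qquad \sqrt n/6\le T^+\le2\sqrt n,\qquad D^+\le4R,\qquad \ln(g/g^+)=\Theta(\sqrt n/m).$$

**Proof:** Here $|E|/M=O(\ln n/\sqrt n)$, so (5.2) gives $T\le2$. By (2.4),

$$T^+=\frac{1+\sqrt{n+1}-e^Tp_x}{1+E/M},$$

and $|e^Tp_x|\le0.8\sqrt n$. This bounds $T^+$. The last claim follows from $g=(1-T/M)(t+g)$.

By (5.2) and (5.3), $\nabla\Psi^Tf=p_x^TX^{-1}f_x+Ef_t/(t+g)$. Thus $D^+\le1+|E|T^+/M\le4R$. □

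**Lemma 5.3 (Fast Recovery).** Let $\bar D=\exp(C_2R)$ and $\bar T=12R\bar D$, where $C_2$ is a sufficiently large absolute constant. After every sufficiently late update, the algorithm reaches $T<\bar T$ within $O(\ln n)$ iterations. All of these are primal steps, and each increases $\Psi$ by $O(\bar D)$.

**Proof:** We show by induction that $D\le\bar D$ and $T\le2\sqrt n$ for as long as $T\ge\bar T$. Lemma 5.2 starts the induction.

At such an iterate, (5.3) gives $\gamma\le D+T\le2T\le4\sqrt n$. Put $\delta=T\sqrt n/M\le2R$. By (5.2),

$$|T-1-p_t|\le\delta\|p_x\|+1. \tag{5.4}$$

Hence $\gamma\ge T/(2(1+\delta))\ge2\bar D$, and the step is primal.

Taking $f=d$ in (5.3) gives $(T-1)p_t\ge\gamma^2-D\gamma\ge\gamma^2/2$. So $\lambda p_t\ge1/(10(1+\delta))$, and

$$T^+=T\,\frac{1-\lambda p_t}{1-\lambda p_tT/M}\le\Big(1-\frac1{20(1+\delta)}\Big)T .$$

There are therefore $O(R)$ steps with $\delta\ge1$. After them, $T$ shrinks by a factor $39/40$ per step. The total number of steps is $O(R+\ln n)=O(\ln n)$.

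Next put $\vartheta=\|p_x\|/\gamma+T/\sqrt n\le3$. By (5.3) and (5.4),

$$\|p_x\|^2=\nabla\Psi^Td+p_t(T-1-p_t)\le\gamma\,(2\bar D+\delta\|p_x\|).$$

When $\delta<1$ we have $\gamma\ge T/4$, so $\|p_x\|/\gamma\le\delta+\sqrt{8\bar D/T}$. Over these steps, the sums of $\delta$, of $\sqrt{8\bar D/T}$, and of $T/\sqrt n$ are dominated by geometric series with sum $O(1)$. Thus $\sum\vartheta=O(R)$ over all the steps, with a constant independent of $C_2$.

Finally, let $f$ be a direction with $\|Y^{-1}f\|\le1$. The step changes $\nabla\Psi^Tf$ by

$$\frac{q\,\xi^Tf_x}{r}\cdot\frac{\lambda\omega}{1-\lambda\omega}-\sum_{j=1}^n\frac{f_j}{x_j}\cdot\frac{\lambda p_j}{1-\lambda p_j}-\frac{Tf_t}{t}\cdot\frac{\lambda p_tT/M}{1-\lambda p_tT/M}.$$

By (2.2), $|q\,\xi^Tf_x/r|=O(\sqrt n)$. By (2.3),

$$\lambda|\omega|\le\big(\gamma+1+\sqrt n\|p_x\|/\gamma\big)/q=O(\vartheta/\sqrt n).$$

So the three terms are $O(\vartheta)$, $O(\vartheta)$ and $O(R\vartheta)$. No component of $y$ grows by more than a factor $1+\vartheta$, since $t$ decreases. Therefore

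$$D^+\le(1+\vartheta)\big(D+O(R\vartheta)\big).$$

Iterating gives $D\le\exp(O(R))\,(4R+O(R^2))\le\bar D$ for large $C_2$, which closes the induction. The same gradient estimate holds along the whole step, so $\Psi^+-\Psi\le D+O(R)=O(\bar D)$. □

**Proof of Theorem 5.1:** Part (i) is in Lemma 5.1. For (ii), write

$$F=\Psi+G(T)+(M-1)\ln g+\ln M,\qquad G(T)=-(M-1)\ln(1-T/M)-\ln T .$$

We have $G\ge T/2-\ln T\ge0$ always, and $G\le2T$ for $1\le T\le M/2$. A primal step has $t^+\ge0.6t$, and hence $T^+\ge0.6T$.

Consider two consecutive late updates, with values $\Psi'$ and $\Psi''$ of $\Psi$. The first iterate between them with $T<\bar T$ has $1\le T\le2\sqrt n$, so $G\le2\bar T$ there. From then on, each step lowers $\Psi+G$ by at least $1/6$. By Lemma 5.3, the number of iterations between the updates is at most

$$\exp(O(R))\ln n+6(\Psi'-\Psi'').$$

The differences telescope, and their sum is bounded by Lemma 5.1. The number of iterations is also $\Omega(\ln n)$, since $T$ must fall from at least $\sqrt n/6$ to at most $2$.

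By Lemmas 5.1 and 5.2, between the $i$th update and the next we have $\ln(1/r)=\Theta(i\sqrt n/m)$, up to an additive constant depending on the instance. This proves (ii).

For (iii), use (i) when $m\le3Cn/\ln n$. Otherwise $\exp(Cn/m)\le n^{1/3}$, and (ii) applies. □

### Scope of the Results

Theorem 3.1 concerns Algorithm 1 with its basic update. It does not cover line-searches that leave the Dikin ellipsoid, or the optional stronger bounds in [9, Section 5], such as Fraley's restricted dual. The instance is degenerate and has a single feasible point, as the assumptions of [9] allow. Our constants are very large, so the example says nothing about problems of practical size.

Theorem 5.1 is asymptotic in $k$, and its initial transient depends on the instance. We do not know whether the bound $O(n/\ln n)$ is attained.

## Appendix

**Proposition A.1.**

(i) On $[-1,1]$ we have $-0.025\le P\le0.231$ and $|P'|\le0.32$. Also $P\ge0.00525$ on $[-1,0.05]$, and $P\le-0.009$ on $[0.2,1]$.

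(ii) On $[-\frac13,0.8]$ we have $\psi'(u)+\psi'(P(u))P'(u)\le4.44319$.

**Proof:** Part (i) follows by evaluation, since $P'(u)=(u-0.6)/5$.

For (ii), recall that $\psi'(u)=2u/(1-u^2)$. If $u\le0.75$, the expression is at most $24/7+0.2$. On $[0.75,0.8]$ we have $P\le-0.021$ and $P'\ge0.03$, so it is at most $40/9-0.00126$. □

**Proposition A.2.** Let $u\in[-\frac13,0.8]$ and $\rho=\rho(u)$, and define near and far points as in Lemma 4.2.

(i) If $|u'-u|=O(1/\rho)$, then $\rho(u')=(1+o(1))\rho$. There are between $598$ and $602$ near points, and consecutive ones are $(1+o(1))/\rho$ apart.

(ii) $\sum_{a\text{ far}}(u-a)^{-2}\le\rho^2/50$.

(iii) $\sum_{a\text{ far}}(u-a)^{-1}=O(\sigma^3n)$.

**Proof:** The number of points of $\mathcal A$ in any subinterval of $[-1,1]$ differs from the integral of $\rho(\cdot)$ over it by at most $2$. The arithmetic-geometric mean inequality shows that $1/\rho(\cdot)$ has Lipschitz constant at most $n^{-1/4}$. These two facts give (i).

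By the first fact, the sum of a positive monotone function over the points of $\mathcal A$ in an interval differs from its integral against $\rho(a)\,da$ by at most twice its maximum. Apply this on each side of $u$.

Since $\rho(a)\le2\rho+2\sigma^3n(a-u)^2$, the sum in (ii) is at most

$$4\rho^2/300^2+4\rho^2/300+4\sigma^3n .$$

As $\sigma^3n\le\sigma\rho^2$, this proves (ii).

Since $|\rho(a)-\rho|\le2\sigma^3n|a-u|$, the sum in (iii) equals $\rho\ln\frac{1+u}{1-u}+O(\rho+\sigma^3n)$. Finally, $\rho\le\sigma^3n$. □
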